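# The Exact Minimax Local Discrepancy for Normal Mixtures with an Unknown Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local divergence information criterion ($LDiv.IC$) ranks fitted models by their expected discrepancy in a window described by a kernel density. We determine how small this discrepancy can be made for normal mixtures. Consider all location mixtures of the standard normal density on $R^d$, with $d$ and the kernel fixed. We show that the minimax expected local Kullback–Leibler divergence is asymptotic to

$$\frac{v_d}{2n}\left(\frac{\sqrt{\log n}\,\log\log n}{2\sqrt2\,\pi^2}\right)^d,$$

where $v_d$ is the volume of the unit ball. The limit does not depend on the kernel. It extends, with a factor $\phi''(1)$, to local $\phi$-divergences whose generator is finite, smooth and strictly curved at 1, and of polynomial growth. The factor $(\log\log n)^d$ is produced by windows lying between distant clusters. It is absent for the local BHHJ divergence with a fixed index $a>0$, for which the exact constant is also given.

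*AMS (2000) subject classification.* Primary 62C20; Secondary 62B10, 62G07.

*Keywords and phrases.* Local model selection, Local expected overall discrepancy, Local $\phi$-divergence, Local BHHJ power divergence, Mixture models, Minimax lower bound

## 1 Introduction

Since Akaike (1973), many model selection criteria have been built by estimating the expected divergence between the true density and a fitted one. When only some features of the distribution matter, the loss can be adapted to them, as in Claeskens and Hjort (2003) and Zhang et al. (2023). Avlogiaris et al. (2019) weighted the divergence by a kernel density and obtained the criterion $LDiv.IC$. One of their main applications is the local choice of the number of components of a normal mixture. Their theory concerns a fixed regular model, where the expected local discrepancy is of order $1/n$. It leaves open what any procedure can achieve when the number of components is unknown.

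Let $\varphi$ be the standard normal density on $R^d$, and let $\mathcal G$ be the class of densities $g=\varphi*G$, with $G$ an arbitrary probability measure. Let the kernel $h$ be any fixed probability density on $R^d$. The local $\phi$-divergence of Avlogiaris et al. (2016) is

$$D^h_\phi(g,f)=\int h(x)\,b_\phi(g(x),f(x))\,dx,\qquad b_\phi(g,f)=f\phi(g/f),\tag{1.1}$$

with $b_\phi(g,0)$ defined as a limit. We assume throughout that $\phi$ is finite and convex on $[0,\infty)$, grows at most polynomially, is twice continuously differentiable near 1, and satisfies

$$\phi(1)=\phi'(1)=0,\qquad \phi''(1)>0.\tag{1.2}$$

This covers the Kullback–Leibler divergence ($\phi(u)=u\log u-u+1$), the squared Hellinger distance, Kagan's divergence, and the Cressie–Read divergences with index above $-1$. The local version of the BHHJ divergence of Basu et al. (1998) is, for $a>0$,

$$D^h_a(g,f)=\int h(x)\,b_a(g(x),f(x))\,dx,\qquad b_a(g,f)=(1+a)\int_g^f t^{a-1}(t-g)\,dt.\tag{1.3}$$

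For either divergence $D$ we study

$$\mathcal R_n(D)=\inf_{\hat f}\sup_{g\in\mathcal G}E_g\,D(g,\hat f).\tag{1.4}$$

The infimum is over all nonnegative estimators based on a random sample $X_1,\dots,X_n$ from $g$. A lower bound on (1.4) applies to $LDiv.IC$ with any penalty, any list of candidate models and any method of fitting them.

Much is known about global losses. The minimax squared $L_2$ risk over $\mathcal G$ has order $(\log n)^{d/2}/n$; see Ibragimov (2001) and Kim (2014) for $d=1$, and Kim and Guntuboyina (2022) for general $d$. The last paper also gives Hellinger lower bounds under tail conditions on $G$. Chen and Wu (2026) found the optimal Hellinger rate for compactly supported $G$ on the line. Zhang and Volgushev (2026) studied the adaptation of the nonparametric maximum likelihood estimator to finite mixtures. The closest work on a local loss is the preprint arXiv:2612.29396 (2026), which studies the Hellinger error of that estimator on a fixed interval through a localized entropy calculation. We are not aware of an earlier determination of the minimax rate under (1.1), or of its constant.

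The $L_2$ theory suggests the rate $(\log n)^{d/2}/n$ in a fixed window. The following example indicates why this fails for (1.1). Take two clusters on the line, centered at $\pm\ell$, and a window near the origin. The density grows roughly like $e^{\ell|x|}$ on leaving the window. A perturbation that grows like $e^{\ell|x|/2}$ is therefore no easier to detect outside the window than inside it. This freedom allows a normal mixture to oscillate in the window at frequencies up to about $\pi^{-1}\ell\log\ell$. Since $\ell$ can be almost $\sqrt{2\log n}$, these frequencies exceed the usual cutoff $\sqrt{\log n}$ by an unbounded factor.

The aim of this paper is to prove the resulting lower bound in every dimension and to show that its constant is attained. Section 2 collects properties of normal mixtures and constructs the kernel estimators we need. Section 3 states the main results. Section 4 gives the least favorable example. Section 5 contains concluding remarks, and the proofs are in Section 6.

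## 2 Normal Mixtures and Tapered Kernel Estimators

We write

$$L=\sqrt{2\log n},\qquad V(T)=v_d\Big(\frac T{2\pi}\Big)^d,\qquad T_*=\frac{L\log L}{\pi},\qquad \tau=\frac{V(T_*)}n .$$

Throughout, $n$ is large. The constants $C,c>0$ may depend on $d$, $\phi$, $a$ and a fixed $\epsilon\in(0,1)$, but not on $n$, $g$ or $x$.

For $g\in\mathcal G$, put $\bar g=g+1/n$, $\psi=\log\bar g$ and $B=L\log L$. Call a point $x$ *regular* if

$$\psi(x+u)\le\psi(x)+\nabla\psi(x)\cdot u+\tfrac12B|u|^2\quad\text{for all }u\in R^d.\tag{2.1}$$

**Lemma 1.** *(i) Every $g\in\mathcal G$ satisfies $|\nabla\psi|\le L$ and $\nabla^2\psi\succeq-I_d$. It extends to an entire function with $|g(x+iv)|\le e^{|v|^2/2}g(x)$.*

*(ii) The integral of $h$ over the points that are not regular tends to zero, uniformly in $g\in\mathcal G$.*

The gradient bound is essentially Lemma A.1 of Jiang and Zhang (2009). Part (ii) uses the sliding paraboloid argument of elliptic theory (cf. Caffarelli and Cabré, 1995).

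Let $S_T(u)=(2\pi)^{-d}\int_{|\xi|\le T}e^{i\xi\cdot u}d\xi$. Then $|S_T|\le S_T(0)=\int S_T^2=V(T)$. By scaling, $\int_{|u|>r}S_T^2=o(V(T))$ whenever $rT\to\infty$.

A *taper* is an entire function $K$, real on $R^d$, with $K(0)=1$. The estimator with cutoff $T$ and taper $K$, based on $n'$ observations, is the average of $S_T(X_i-x)K(X_i-x)$. Its variance is at most

$$\frac1{n'}\int S_T(u)^2K(u)^2g(x+u)\,du.\tag{2.2}$$

**Lemma 2.** *If $Ty\ge1$ and $K(u+iv)$ is bounded for $|v|\le y$, then the absolute bias of this estimator is at most*

$$CT^de^{-Ty+y^2/2}\sup_{|v|=y}\int|K(u+iv)|\,g(x+u)\,du .$$

The next lemma supplies tapers that offset both the local slope of $\psi$ and its growth at larger distances.

**Lemma 3.** *Let $W=(1+2\epsilon)L/\pi$ and $A=L/\log^2L$. There are tapers $K_\lambda$, $|\lambda|\le L$, depending continuously on $\lambda\in R^d$, such that, uniformly in $\lambda$ and $u$,*

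*(a) $K_\lambda(u)^2\le(1+o(1))e^{-\lambda\cdot u}$;*

*(b) $K_\lambda(u)^2\le C\exp\{-\lambda'\cdot u+A|\lambda'-\lambda|^2/(4W^2)\}$ for every $|\lambda'|\le(1+\epsilon)L$;*

*(c) $|K_\lambda(u+iv)|\le\exp\{WL\log(L^2/A)+CL^2\}$ for $|v|\le L$.*

*There is also a taper $K_*$ with $|K_*(u)|\le Ce^{-L|u|}$, and with $|K_*(u+iv)|\le\exp(2L^2\log L+CL^2)$ for $|v|\le L$.*

The taper $K_*$ yields a pilot estimator that has the right order of accuracy at every point.

**Lemma 4.** *There is a bounded estimator $f_0\ge\tau$, based on the first $\lceil\epsilon n\rceil$ observations, such that*

$$Z(x)=\big|\sqrt{f_0(x)}-\sqrt{g(x)}\big|\big/\sqrt\tau$$

*satisfies $P_g(Z(x)>t)\le Ce^{-ct}$ for all $t>0$, $x\in R^d$ and $g\in\mathcal G$.*

## 3 The Minimax Local Expected Discrepancy

The lower bounds rest on one lemma. It says that if mixtures can imitate all plane waves up to frequency $T$, then the variance $V(T)g(x)/n$ cannot be avoided. Let

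$$\Xi=\{\xi\in T^{-1}(\mathbb Z+\tfrac12)^d:\ |\xi|\le T\},\qquad N=\#\Xi\sim v_dT^{2d}.$$

**Lemma 5.** *Let $T\to\infty$ with $T=n^{o(1)}$. Fix $\eta>0$ and a positive continuous function $w$ with Gaussian decay. Suppose that for each large $n$ there are $g_0=\varphi*G_0\in\mathcal G$, a function $q>0$, and complex measures $\Delta_\xi$, $\xi\in\Xi$, such that*

*(i) $|\Delta_\xi|\le\Gamma G_0$, with $\Gamma^2\le n^{1-\eta}$;*

*(ii) $(\varphi*\Delta_\xi)(x)=q(x)e^{i\xi\cdot x}+r_\xi(x)$, with $|r_\xi|^2\le T^{-d-1}\varphi g_0$;*

*(iii) $q^2/g_0\le w$, and $q^2/g_0\to w$ pointwise.*

*Then*

$$\liminf_n\frac{n\,\mathcal R_n(D^h_\phi)}{V(T)}\ge\frac{\phi''(1)}2,\qquad \liminf_n\frac{n\,\mathcal R_n(D^h_a)}{V(T)}\ge\frac{1+a}2\int h\,\liminf_n g_0^a .$$

We can now state the main result.

**Proposition 1.** *For every fixed $d$, every fixed kernel $h$, and every $\phi$ satisfying the assumptions of Section 1,*

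$$\mathcal R_n(D^h_\phi)\sim\frac{\phi''(1)}{2n}V(T_*)\sim\frac{\phi''(1)\,v_d}{2n}\left(\frac{\sqrt{\log n}\,\log\log n}{2\sqrt2\,\pi^2}\right)^d.\tag{3.1}$$

The BHHJ divergence gives little weight to regions of low density, and it behaves differently.

**Proposition 2.** *For every fixed $d$, $h$ and $a>0$,*

$$\mathcal R_n(D^h_a)\sim\frac{(1+a)\,v_d}{2n}\left(\frac{\sqrt{\log n}}{2\pi}\right)^d\sup_{g\in\mathcal G}\int h\,g^a.\tag{3.2}$$

The constant in (3.2) is of the kind familiar from the estimation of analytic functions (cf. Golubev et al., 1996), and we include it for comparison with (3.1). The next result shows that the Kullback–Leibler bound can be reached by returning an actual mixture model.

**Proposition 3.** *Let $\phi(u)=u\log u-u+1$, and let $h$ have a finite second moment. Then (3.1) still holds if the infimum in (1.4) is restricted to estimators that are finite location mixtures of $\varphi$.*

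**Remark 1.** The value of (1.4) is unchanged if the true density is restricted to finite mixtures. Every $g\in\mathcal G$ is a pointwise limit of finite location mixtures, and by Fatou's lemma the risk of a given estimator is lower semicontinuous under such limits. A normal mixture whose covariance matrices satisfy $\Sigma_j\succeq I_d$ belongs to $\mathcal G$. Hence the propositions also hold for the class of all finite mixtures of this kind.

**Remark 2.** For a fixed regular model containing $g$, Lemma 2 and Proposition 5 of Avlogiaris et al. (2019) give the approximation $(1+a)(2n)^{-1}\sum_i\beta_i$ to the expected local divergence. Here $(1+a)\sum_i\beta_i$ is the penalty of $LDiv.IC$. Propositions 1 and 2 identify what replaces $\sum_i\beta_i$, in the worst case and for the best procedure, when the number of components is unrestricted. It is $V(T_*)$ in the Kullback–Leibler case, which corresponds to their local Akaike criterion. It is $V(\sqrt{\log n})\sup_g\int hg^a$ when $a>0$.

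**Remark 3.** The local Kullback–Leibler divergence is the limit of (1.3) as $a\to0$, but this limit does not commute with $n\to\infty$. Letting $a\to0$ on the right of (3.2) gives $V(\sqrt{\log n})/(2n)$. By (3.1), the Kullback–Leibler risk is asymptotically larger by the factor $\{\log\log n/(\sqrt2\pi)\}^d$.

## 4 Example: A Window Between Distant Clusters

We first approximate a wave by a combination of real exponentials. The device is Carleman's quenching function (cf. Aizenberg, 1993). A related logarithmic effect is classical in polynomial approximation with the weight $e^{-|x|}$ (Freud et al., 1978).

**Lemma 6.** *Let $\ell,\Lambda,\sigma>0$ and $Y=e^{\pi\sigma/\ell}$. There is a continuous complex function $c_\sigma$ on $[-\ell/2,\ell/2]$, with $|c_\sigma|\le Ye^{\Lambda Y}/\sigma$, such that*

$$\Big|\int_{-\ell/2}^{\ell/2}c_\sigma(t)e^{tv}dt-e^{i\sigma v}\Big|\le Ye^{-\Lambda+\ell|v|/2}\quad\text{for all real }v.$$

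Now take

$$\ell=(1-\epsilon)L,\qquad\Lambda=\ell\log\ell,\qquad T=\frac\ell\pi\log\frac{\ell}{\log^2\ell}\sim(1-\epsilon)T_* .$$

For $\xi\in\Xi$, let $\omega_\xi=\xi/|\xi|$, and let $m_\xi$ be arc length on the segment $\{t\omega_\xi:|t|\le\ell/2\}$. With $\delta_\theta$ denoting a point mass, define

$$\nu=e^\Lambda\delta_0+\frac1N\sum_{\xi\in\Xi}\delta_{\ell\omega_\xi}+\sum_{\xi\in\Xi}m_\xi,\qquad G_0(d\theta)=\kappa\,e^{|\theta|^2/2}\nu(d\theta),\tag{4.1}$$

where $\kappa$ is the normalizing constant. The perturbations are

$$\Delta_\xi(d\theta)=(\kappa e^\Lambda)^{1/2}\,c_{|\xi|}(\theta\cdot\omega_\xi)\,e^{|\theta|^2/2}\,m_\xi(d\theta).\tag{4.2}$$

**Proposition 4.** *The measures (4.1) and (4.2) satisfy the conditions of Lemma 5, with $q=(\kappa e^\Lambda)^{1/2}\varphi$ and $w=\varphi$.*

Almost all the mass of $G_0$ lies on the sphere of radius $\ell$. For $d=1$, it is split equally between $-\ell$ and $\ell$. A fixed ball receives $n^{1-(1-\epsilon)^2+o(1)}$ observations on average, so the extra factor in (3.1) is not caused by an empty window.

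## 5 Conclusions

We have found, to first order, the smallest worst-case local discrepancy that any procedure can have over normal mixtures with an unrestricted number of components. For local $\phi$-divergences the answer is free of the kernel, and it exceeds the $L_2$ rate by the factor $(\log\log n)^d$. For local BHHJ divergences with fixed $a>0$, the $L_2$ rate persists.

These statements are limits for fixed $d$ and $h$. Since $\log\log n$ grows slowly, we make no claim about their accuracy at ordinary sample sizes. The lower bounds apply to $LDiv.IC$, but our upper bounds use other estimators. Whether selection by $LDiv.IC$ among maximum likelihood fits attains them remains open.

## 6 Proofs

### 6.1. Proof of Lemma 1

(i) Under the law proportional to $\varphi(x-\theta)G(d\theta)$, the mean of $\theta-x$ is $\nabla g/g$, and the mean of $e^{|\theta-x|^2/2}$ is at most $1/g$. Jensen's inequality gives $|\nabla g|\le g\sqrt{2\log(1/g)}$. This is at most $Lg$ if $g\ge1/n$. It is at most $L/n$ otherwise, because $t\sqrt{2\log(1/t)}$ increases on $(0,e^{-1/2})$. Hence $|\nabla\psi|\le L$.

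Since $1=\int\varphi(x-\theta)d\theta$, the function $e^{|x|^2/2}\bar g(x)$ is a positive mixture of exponentials. It is therefore log-convex, which gives $\nabla^2\psi\succeq-I_d$. The last claim follows from $|\varphi(x+iv)|=e^{|v|^2/2}\varphi(x)$.

(ii) Fix $R$. For $|y|\le R$, let $x$ maximize $\psi(x)-B|x-y|^2/2$. Then $x$ is regular, $y=x-\nabla\psi(x)/B$, and $|x-y|\le1/\log L$. At regular points, the Jacobian matrix $I_d-\nabla^2\psi/B$ has eigenvalues in $[0,1+1/B]$.

By the area formula, the regular points with $|x|\le R+1/\log L$ have volume at least $(1+1/B)^{-d}v_dR^d$. The other points with $|x|\le R$ thus have volume $O(1/\log L)$, uniformly in $g$. Since $h$ is integrable and $R$ is arbitrary, the claim follows. ∎

### 6.2. Proof of Lemma 2

Let $F(u)=K(u)g(x+u)$ and $\hat F(\xi)=\int e^{-i\xi\cdot u}F(u)du$. Shift the integration by $-iy\xi/|\xi|$ and use Lemma 1(i). This gives

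$$|\hat F(\xi)|\le e^{-y|\xi|+y^2/2}\sup_{|v|=y}\int|K(u+iv)|g(x+u)du.$$

By Fourier inversion, the bias equals $-(2\pi)^{-d}\int_{|\xi|>T}\hat F(\xi)d\xi$. Finally, $\int_{|\xi|>T}e^{-y|\xi|}d\xi\le CT^de^{-Ty}$ when $Ty\ge1$. ∎

### 6.3. Proof of Lemma 3

Let $\chi(z)=\cosh\sqrt{z\cdot z}$, which is entire on $\mathbb C^d$, and let $\gamma(\beta)=-\chi(i\beta)=-\cos|\beta|$. Fix $\beta_0<\pi/2$. On the ball $|\beta|\le\beta_0$, the eigenvalues of $\nabla^2\gamma$ are among $\cos|\beta|$ and $\sin|\beta|/|\beta|$, so they lie in $[\cos\beta_0,1]$. We claim that on this ball

$$\operatorname{Re}\chi(s+i\beta)\ge\cos|\beta|+c|s|^2,\qquad s\in R^d.\tag{6.1}$$

Write $(s+i\beta)\cdot(s+i\beta)=(\alpha_1+i\alpha_2)^2$. Then $\alpha_1^2-\alpha_2^2=|s|^2-|\beta|^2$ and $\alpha_1^2+\alpha_2^2\le|s|^2+|\beta|^2$. Hence $|\alpha_2|\le|\beta|$, and

$$\cosh\alpha_1\cos\alpha_2\ge\cos|\beta|+\frac{|\beta|^2-\alpha_2^2}\pi+\frac{\alpha_1^2}2\cos\beta_0 .$$

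Since $\alpha_1^2+(|\beta|^2-\alpha_2^2)=|s|^2$, this proves (6.1).

Define the entire function $I(z)=\int_{R^d}\exp\{-A\chi(s)+iz\cdot s\}ds$. It is real for real $z$. By (6.1), we may shift $s$ to $s+i\beta$. For real $z$ this yields

$$|I(z)|\le e^{A\gamma(\beta)-z\cdot\beta}J(\beta),\qquad J(\beta)=\int e^{-A\{\operatorname{Re}\chi(s+i\beta)-\cos|\beta|\}}ds.\tag{6.2}$$

Taylor's formula gives

$$\chi(s+i\beta)=-\gamma(\beta)+i\nabla\gamma(\beta)\cdot s+\tfrac12s^t\nabla^2\gamma(\beta)s+O(|s|^3).$$

At $z_\beta=A\nabla\gamma(\beta)$, the linear term in the shifted integral cancels. Substitute $s/\sqrt A$ for $s$, and use (6.1) for domination. As $A\to\infty$, we obtain, uniformly in $|\beta|\le\beta_0$,

$$I(z_\beta)\sim e^{A\gamma(\beta)-z_\beta\cdot\beta}J(\beta),\qquad J(\beta)\sim(2\pi/A)^{d/2}\{\det\nabla^2\gamma(\beta)\}^{-1/2}.\tag{6.3}$$

Take $\beta_0=(1+\epsilon)L/(2W)<\pi/2$ and $\beta=\lambda/(2W)$, and set

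$$K_\lambda(u)=I(z_\beta+Wu)/I(z_\beta).$$

Apply (6.2) at $\beta'=\lambda'/(2W)$ and divide by (6.3). The result is

$$|K_\lambda(u)|\le(1+o(1))\frac{J(\beta')}{J(\beta)}\exp\Big(-W\beta'\cdot u+A\{\gamma(\beta')-\gamma(\beta)-\nabla\gamma(\beta)\cdot(\beta'-\beta)\}\Big).$$

The expression in braces is at most $|\beta'-\beta|^2/2$, and the ratio of the $J$'s is bounded. Squaring gives (b). The choice $\beta'=\beta$ gives (a).

For (c), note that $I(z_\beta)\ge e^{-CA}$. For $|v|\le L$, the numerator of $K_\lambda(u+iv)$ is at most

$$\int e^{-A\cosh|s|+WL|s|}ds\le C\exp\Big\{(WL+1)\log\frac{2(WL+1)}A\Big\}.\tag{6.4}$$

This follows by maximizing $(WL+1)r-Ae^r/2$ over $r$, and it proves (c).

For $K_*$, use $A=1$ and set $K_*(u)=I(Lu)/I(0)$. Its two bounds follow from (6.2) with $\beta=u/|u|$, and from (6.4) with $W$ replaced by $L$. ∎

### 6.4. Proof of Lemma 4

Let $\tilde g$ be the estimator with cutoff $3L\log L$ and taper $K_*$. By Lemma 2 with $y=L$, its absolute bias is at most $1/n$. Since $\bar g(x+u)\le e^{L|u|}\bar g(x)$, its variance is at most $C\tau\bar g(x)$. The terms being averaged are bounded by $Cn\tau$.

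Put $f_0=\max(\tilde g,\tau)$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,

$$|f_0(x)-g(x)|\le C(1+t)\sqrt\tau\,\big(\sqrt{g(x)}+\sqrt\tau\big).$$

Dividing by $\sqrt{f_0}+\sqrt g\ge\sqrt\tau+\sqrt g$ gives $Z(x)\le C(1+t)$. ∎

### 6.5. Proof of Lemma 5

List the real and imaginary parts of the $\Delta_\xi$ as $\Delta_1,\dots,\Delta_{2N}$. Let $\rho=(4N\Gamma T)^{-1}$. For $\vartheta\in[-\rho,\rho]^{2N}$, put

$$G_\vartheta=G_0+\sum_j\vartheta_j\{\Delta_j-\Delta_j(R^d)G_0\},\qquad g_\vartheta=\varphi*G_\vartheta.$$

Then $|G_\vartheta-G_0|\le G_0/T$. Thus $g_\vartheta\in\mathcal G$ and $|g_\vartheta/g_0-1|\le1/T$. Give the $\vartheta_j$ independent priors with density $\rho^{-1}\cos^2(\pi t/(2\rho))$, whose Fisher information is $\pi^2/\rho^2$.

For $\alpha\in R^{2N}$, write $\dot g=\sum_j\alpha_j\,\varphi*\Delta_j$ and $\|\dot g\|^2=\int\dot g^2/g_0$. The derivative of $g_\vartheta$ in the direction $\alpha$ is $\dot g-g_0\int\dot g$. The Fisher information of one observation in this direction is at most $\|\dot g\|^2/(1-1/T)$.

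The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error from below by the squared mean derivative of the estimand, divided by the sum of the mean sample information and the prior information. In the direction $\alpha$, it gives for every estimator

$$E\{\hat f(x)-g_\vartheta(x)\}^2\ge\frac{\{\dot g(x)-g_0(x)\int\dot g\}^2}{n\|\dot g\|^2/(1-1/T)+\pi^2|\alpha|^2/\rho^2}.\tag{6.5}$$

Fix $x$. Choose $\alpha$, with $|\alpha|^2=1/N$, so that

$$\dot g(u)=\frac1N\operatorname{Re}\sum_\xi e^{-i\xi\cdot x}(\varphi*\Delta_\xi)(u)=q(u)k(u-x)+r(u),\qquad k(u)=\frac1N\sum_\xi e^{i\xi\cdot u}.$$

Here $k$ is real, $k(0)=1$, and $r^2\le T^{-d-1}\varphi g_0$.

The function $k^2$ has period $2\pi T$ in each coordinate. Its integral over a period cell is $(2\pi T)^d/N\sim1/V(T)$. By Riemann sums, $k(u/T)\to S_1(u)/V(1)$ locally uniformly, and the square of this limit has integral $1/V(1)$. Hence $V(T)k^2$ is an approximate identity on the central cell. The other cells contribute $o(1)$ to $V(T)\int w(u)k(u-x)^2du$, by the decay of $w$.

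Since $\|r\|^2\le T^{-d-1}$, condition (iii) now gives

$$\|\dot g\|^2\le\frac{w(x)+o(1)}{V(T)},\qquad\frac{\dot g(x)^2}{g_0(x)}\to w(x).$$

Moreover, $|\int\dot g|\le\|\dot g\|\to0$ and $g_0\le1$, while $\rho^{-2}=o(n/V(T))$ by (i). So the right side of (6.5) is at least $(1-o(1))V(T)g_0(x)/n$.

Both $b_\phi(g,f)$ and $b_a(g,f)$ decrease as $f$ moves toward $g$. We may therefore truncate $\hat f$ so that $|\hat f/g_0-1|\le1/T$. Then, uniformly,

$$b_\phi(g_\vartheta,\hat f)=(1+o(1))\frac{\phi''(1)}{2g_0}(\hat f-g_\vartheta)^2,\qquad b_a(g_\vartheta,\hat f)=(1+o(1))\frac{1+a}2g_0^{a-1}(\hat f-g_\vartheta)^2.$$

The prior does not depend on $x$. Integrating against $h$ and applying Fatou's lemma completes the proof. ∎

### 6.6. Proof of Lemma 6

Put $\zeta=e^{\pi(\sigma-z)/\ell}$. Integrate

$$\frac{\zeta\,e^{\Lambda(\zeta-1)}\,e^{izv}}{2\pi i\,(z-\sigma)}$$

around the half-strip $\operatorname{Re}z>0$, $|\operatorname{Im}z|<\ell/2$. The integrand vanishes as $\operatorname{Re}z\to\infty$, so the residue theorem gives $e^{i\sigma v}$.

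On the horizontal sides, $\zeta$ is purely imaginary, $|\zeta|=Ye^{-\pi\operatorname{Re}z/\ell}$, and $|z-\sigma|\ge\ell/2$. Each of these sides therefore contributes at most $\pi^{-2}Ye^{-\Lambda+\ell|v|/2}$ in modulus.

On the vertical side, write $z=-it$. Then $e^{izv}=e^{tv}$, $|\zeta|=Y$ and $|z-\sigma|\ge\sigma$. This side gives $\int c_\sigma(t)e^{tv}dt$, with the stated bound on $c_\sigma$. ∎

### 6.7. Proof of Proposition 4

We have $\kappa^{-1}=e^\Lambda+e^{\ell^2/2}+O(N\ell e^{\ell^2/8})\sim n^{(1-\epsilon)^2}$, and

$$g_0(x)=\kappa\varphi(x)\int e^{\theta\cdot x}\nu(d\theta).$$

The last integral lies between $e^\Lambda$ and $e^\Lambda+(1+N\ell)e^{\ell|x|}$. As $\Lambda=\ell\log\ell$, condition (iii) follows.

For $\sigma=|\xi|\in[1/(2T),T]$, we have $Y\le\ell/\log^2\ell$, so $\Lambda Y\le\ell^2/\log\ell=o(\log n)$. Thus (i) holds with

$$\Gamma^2=\kappa^{-1}e^\Lambda\max_\xi\sup_t|c_{|\xi|}(t)|^2\le n^{(1-\epsilon)^2+o(1)}.$$

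Finally, $(\varphi*\Delta_\xi)(x)=q(x)\int c_{|\xi|}(t)e^{t\omega_\xi\cdot x}dt$. Since $\Xi$ is symmetric, the atoms at $\pm\ell\omega_\xi$ give $g_0(x)\ge\kappa N^{-1}\varphi(x)e^{\ell|\omega_\xi\cdot x|}$. By Lemma 6,

$$|r_\xi(x)|^2\le\kappa e^{\Lambda}\varphi(x)^2\,\ell^2e^{-2\Lambda+\ell|\omega_\xi\cdot x|}\le N\ell^2e^{-\Lambda}\varphi(x)g_0(x),$$

which implies (ii). ∎

### 6.8. Proof of Proposition 1

The lower bound follows from Lemma 5 and Proposition 4 on letting $\epsilon\to0$. For the upper bound, fix $\epsilon$ and $M\ge1$. Below, $C$ and $c$ do not depend on $M$, although the $O$ and $o$ terms may. These terms are uniform in $g$ and $x$.

*Step 1: the estimator.* Compute $f_0$ as in Lemma 4. From the remaining $n'\sim(1-\epsilon)n$ observations, compute a kernel estimator $f_1(x)$ as follows.

- If $f_0(x)\ge L^{d+2}/n$, form the vector with coordinates $L\log\{f_0(x+e_j/L)/f_0(x)\}$, where $e_1,\dots,e_d$ are the unit vectors. Let $\hat\lambda$ be its projection on the ball of radius $L$. Use the taper $K_{\hat\lambda}$ and the cutoff $T=W\log(L^2/A)+C_1L\sim(1+2\epsilon)T_*$. By Lemmas 2 and 3(c), with $y=L$, the constant $C_1$ can be chosen so that the absolute bias is at most $1/n$.
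- Otherwise, use the taper $\exp(-L^{3/2}u\cdot u)$ and the cutoff $L$.

Let $\Pi$ be the projection on the interval

$$\mathcal I(x)=\{t\ge0:\ |\sqrt t-\sqrt{f_0(x)}|\le M\sqrt\tau\},\tag{6.6}$$

and set $\hat f(x)=\max\{\Pi f_1(x),\tau/M\}$. Since $f_0\ge\tau$, we have $\hat f(x)\in\mathcal I(x)$.

*Step 2: a bound valid everywhere.* The assumptions on $\phi$ give, for some $m$,

$$b_\phi(g,f)\le C\,\frac{(g-f)^2}{f}\Big(1+\frac gf\Big)^m.\tag{6.7}$$

Also, $|\sqrt{\hat f}-\sqrt g|\le(M+Z)\sqrt\tau$, and hence $\sqrt{g/\hat f}\le1+(M+Z)\sqrt M$. It follows that $b_\phi(g,\hat f)\le C(M+Z)^{m'}\tau$, where $m'$ depends only on $m$. By Lemmas 1(ii) and 4, the points that are not regular contribute $o(\tau)$ to the risk.

Now fix a regular $x$ and write $p=\nabla\psi(x)$. Let $\Omega$ be the event that $Z\le M$ at $x$ and at each $x+e_j/L$. By Lemma 4 and the Cauchy–Schwarz inequality, its complement contributes at most $CM^{m'}e^{-cM}\tau$ to the expected loss at $x$. In Steps 3 and 4 we condition on the first subsample and assume $\Omega$. In particular, $g(x)\in\mathcal I(x)$.

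*Step 3: the case $f_0(x)\ge L^{d+2}/n$.* On $\Omega$ we have $g(x)\sim f_0(x)$. Since $\psi$ is $L$-Lipschitz, $g\ge cL^{d+2}/n$ at all $d+1$ points. At these points,

$$f_0/\bar g=1+O\big((\log L)^{d/2}/L\big).$$

By (2.1) and Lemma 1(i), the difference quotients $L\{\psi(x+e_j/L)-\psi(x)\}$ are within $\log L$ of $p_j$. Since $|p|\le L$, it follows that $|\hat\lambda-p|\le\sqrt L$.

We next bound $\Psi(u)=K_{\hat\lambda}(u)^2\bar g(x+u)/\bar g(x)$.

- For $|u|\le1/L$, Lemma 3(a) and (2.1) give $\Psi(u)\le1+o(1)$.
- For $|u|\le\epsilon/\log L$, use Lemma 3(b) with $\lambda'=p+Bu$, together with (2.1). Since $AB/W^2\to0$,
$$\log\Psi(u)\le C-\frac B2|u|^2+\frac A{2W^2}(B^2|u|^2+L)\le C.$$
- For $|u|>\epsilon/\log L$, use $\lambda'=(1+\epsilon)Lu/|u|$ and the Lipschitz bound on $\psi$. Since $A=L/\log^2L$,
$$\log\Psi(u)\le C-\epsilon L|u|+CA\le C.$$

As $T/L\to\infty$, the mass of $S_T^2$ outside $|u|\le1/L$ is $o(V(T))$. By (2.2) and the bias bound,

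$$E\{f_1(x)-g(x)\}^2\le(1+o(1))V(T)g(x)/n'.$$

In the present case, $\hat f(x)/g(x)\to1$ and $|\hat f(x)-g(x)|\le|f_1(x)-g(x)|$. Therefore

$$E\,b_\phi(g(x),\hat f(x))\le(1+o(1))\frac{\phi''(1)}2\,\frac{(1+2\epsilon)^d}{1-\epsilon}\,\tau .$$

*Step 4: the case $f_0(x)<L^{d+2}/n$.* Now $\bar g(x)\le2L^{d+2}/n$, while $\bar g\ge1/n$ everywhere. Taking $u=-p/B$ in (2.1) gives $|p|^2\le2B\log(2L^{d+2})$. Hence, for all $u$,

$$\psi(x+u)-\psi(x)\le1+\Big(\frac{|p|^2}4+\frac B2\Big)|u|^2\le1+\frac12L^{3/2}|u|^2.$$

By (2.2), the variance of $f_1(x)$ is at most $eV(L)\bar g(x)/n'$. By Lemma 2 with $y=1/(2\sqrt L)$, its absolute bias is at most $CL^de^{-\sqrt L/4}\bar g(x)\le1/n$. Since $V(L)=o(V(T_*))$, its mean squared error is $o(\tau\bar g(x))$.

If $\hat f(x)=\tau/M>g(x)$, the loss is at most $\phi(0)\tau/M$. Otherwise $|\hat f(x)-g(x)|\le|f_1(x)-g(x)|$. Step 2 shows that $\bar g(x)/\hat f(x)=O(1)$ on $\Omega$. By (6.7), the expected loss in this case is at most $\phi(0)\tau/M+o(\tau)$.

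*Step 5: conclusion.* Integrating against $h$ gives

$$\limsup_n\frac{\mathcal R_n(D^h_\phi)}\tau\le\frac{\phi''(1)}2\,\frac{(1+2\epsilon)^d}{1-\epsilon}+\frac{\phi(0)}M+CM^{m'}e^{-cM}.$$

Let $M\to\infty$ and then $\epsilon\to0$. The second form of (3.1) follows from $\log L\sim\frac12\log\log n$. ∎

### 6.9. Proof of Proposition 2

*Lower bound.* Fix $g=\varphi*G\in\mathcal G$. Let $Q$ be the normal law $N(0,\epsilon^{-1}(1-\epsilon)I_d)$, and set

$$G_0=(1-\epsilon)G+\epsilon Q,\qquad q=\varphi*Q,\qquad T=(1-\epsilon)\sqrt{\log n},$$

$$\Delta_\xi(d\theta)=\exp\Big(\frac{i\xi\cdot\theta+|\xi|^2/2}{1-\epsilon}\Big)Q(d\theta).$$

The law proportional to $\varphi(x-\theta)Q(d\theta)$ is $N((1-\epsilon)x,(1-\epsilon)I_d)$. Hence $\varphi*\Delta_\xi=qe^{i\xi\cdot x}$. Lemma 5 applies with $r_\xi=0$, $\Gamma^2=\epsilon^{-2}n^{1-\epsilon}$ and $w=q^2/g_0\le q/\epsilon$. Use $g_0\ge(1-\epsilon)g$, let $\epsilon\to0$, and take the supremum over $g$.

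*Upper bound.* Let $f_1$ use the whole sample, the taper $K=1$ and the cutoff $T=\sqrt{\log n}+1$. By Lemma 2 with $y=T$, its squared bias is at most $e^{-cL}/n$. The Fourier transform of $S_T^2$ is $V(T)\{1+O(|\xi|/T)\}$, and that of $g$ is bounded by $e^{-|\xi|^2/2}$. So (2.2) equals $V(T)\{g(x)+O(1/T)\}/n$.

Take $f_0$ from Lemma 4 with $\epsilon=1/2$. Let $\hat f$ be the projection of $f_1$ on the interval (6.6), with $M=\log L$. From (1.3),

$$b_a(g,f)\le\frac{1+a}a(f-g)(f^a-g^a)\le C\max(f,g)^a(\sqrt f-\sqrt g)^2.$$

Consequently,

$$b_a(g,\hat f)\le C\{g^a+(M+Z)^{2a}\tau^a\}(M+Z)^2\tau .$$

We have $n\tau/V(T)=O(\log^dL)$ and $P_g(Z>M)\le CL^{-c}$. The event $Z>M$ therefore contributes $o(V(T)/n)$ to the expected loss at $x$. If $g(x)<L^{-1/2}$, the whole expected loss at $x$ is $o(V(T)/n)$.

In the remaining case, $\hat f(x)/g(x)\to1$ and $|\hat f(x)-g(x)|\le|f_1(x)-g(x)|$. Thus, uniformly in $x$ and $g$,

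$$E_g\,b_a(g(x),\hat f(x))\le\frac{1+a}{2n}V(T)\{g(x)^a+o(1)\}.$$

Integration against $h$ gives (3.2). ∎

### 6.10. Proof of Proposition 3

Write $D=D^h_\phi$, and let $\hat f$ be the estimator of Section 6.8. It is bounded above and bounded away from zero. Let $\overline{\mathcal G}$ be the set of convolutions of $\varphi$ with sub-probability measures. Under locally uniform convergence, this set is convex, compact and metrizable.

The functional $D(\cdot,\hat f)$ is continuous on $\overline{\mathcal G}$. It is strictly convex, because the members of $\overline{\mathcal G}$ are real analytic. It therefore has a unique minimizer $\tilde g$, which is measurable in the data. The directional derivatives at the zero function are $-\infty$, so $\tilde g\ne0$. It follows that $|\log\tilde g(x)|=O(1+|x|^2)$.

As in Csiszár (1975), the first-order condition gives, for every $g\in\mathcal G$,

$$D(g,\hat f)-D(g,\tilde g)-D(\tilde g,\hat f)=\int h\,(g-\tilde g)\log(\tilde g/\hat f)\ge0 .$$

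Since $g\le1$, every $f\in\mathcal G$ satisfies

$$|D(g,f)-D(g,\tilde g)|\le\int h\,\big(|\log f-\log\tilde g|+|f-\tilde g|\big).\tag{6.8}$$

Approximate the mixing measure of $\tilde g$ vaguely by finitely supported probability measures with rational atoms and weights, sending any missing mass to infinity. These measures eventually keep a fixed positive mass in a fixed ball. The logarithms of the corresponding mixtures are therefore uniformly $O(1+|x|^2)$. Since $h$ has a finite second moment, dominated convergence shows that the right side of (6.8) tends to zero.

From a fixed enumeration of the rational finite mixtures, select the first one for which the right side of (6.8) is at most $1/n$. Its risk exceeds that of $\hat f$ by at most $1/n=o(\tau)$. ∎
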